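\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amssymb,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\bc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Thermal approximation of the Coulomb gas]{Thermal approximation of the high temperature Coulomb gas up to the boundary, in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

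\begin{abstract}
We consider the Coulomb gas of $N$ particles in dimension $d\ge3$, in a confining potential whose Laplacian is bounded above. The microscopic inverse temperature $\beta$ lies below a threshold which does not depend on $N$. We show that the thermal equilibrium measure approximates the correlation functions pointwise in all of $\R^d$, with a relative error which is a power of $\beta$, and that its linearized equation governs the variance of linear statistics. For a regular and nondegenerate droplet, we deduce a central limit theorem for smooth linear statistics centered at their mean. It holds at fixed small $\beta$, at all scales much larger than the Debye length, and for test functions which cross the boundary. If in addition $\beta\to0$, the edge density has a universal profile and the local statistics are Poissonian.
\end{abstract}

\maketitle

\section{Introduction}

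\subsection{Setting of the problem}
Let $d\ge3$ and $\mathsf g(x):=|x|^{2-d}$, and define $c_d$ by $-\Delta\mathsf g=c_d\delta_0$. The Coulomb gas of $N$ particles in the potential $V$ is the probability measure
\begin{equation}\label{gibbs}
d\PP_N:=\frac1{Z_N}\exp\Big(-\frac\theta N\sum_{i<j}\mathsf g(x_i-x_j)-\theta\sum_iV(x_i)\Big)dx_1\cdots dx_N,\qquad\theta:=\beta N^{2/d}.
\end{equation}
In this normalization, a fixed $\beta$ means that energy and entropy compete at the interparticle distance $N^{-1/d}$, while a fixed $\theta$ is the mean-field regime.

When $\theta\to\infty$, the particles distribute themselves according to the \emph{equilibrium measure} $\mu_\infty$. Its support $\Sigma$ is called the droplet. For a suitable constant $c_\infty$, the function $\zeta:=\mathsf g*\mu_\infty+V-c_\infty$ is nonnegative and vanishes on $\Sigma$, so it solves an obstacle problem. Keeping the entropy leads to the \emph{thermal equilibrium measure}, the probability density $\mu_\theta$ such that
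\begin{equation}\label{thermal}
\mathsf g*\mu_\theta+V+\frac1\theta\log\mu_\theta=c_\theta
\end{equation}
for some constant $c_\theta$. Armstrong and Serfaty \cite{AS2} compared $\mu_\theta$ with $\mu_\infty$ in strong norms by means of the maximum principle. They found a boundary layer whose width is the Debye length $\theta^{-1/2}$.

Their motivation was that $\mu_\theta$ should describe the gas itself more accurately than $\mu_\infty$ does. For fixed $\theta$, it is classical that $\mu_\theta$ is the limiting density \cite{Ki}, and the local statistics are Poissonian \cite{La}. For $\theta\to\infty$, the local laws of \cite{AS1} hold away from $\partial\Sigma$ and above a minimal length scale. Thoma \cite{Th} proved pointwise upper bounds on the density in all dimensions. For $d=2$ and $\beta\to0$ he showed that local limits are mixed Poisson processes, and he conjectured that in every dimension they are Poisson, with intensity given by the thermal equilibrium measure.

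The estimates of \cite{AS2} were also designed for the study of fluctuations. In the plane, smooth linear statistics obey a central limit theorem of Gaussian free field type, by \cite{RV,AHM} for $\beta=2$ and by \cite{LS,BBNY} for all $\beta$; see also \cite{BL} on the fluid phase. Macroscopic electrostatics predicts the same behavior for $d\ge3$ \cite{Ja}. In that case Serfaty \cite{Se} obtained a conditional theorem, for test functions supported in the bulk. We know of no unconditional result at fixed $\beta$. The order of the variance is known for a hierarchical model \cite{Ch}. Debye screening and mean-field limits were established in \cite{BF,Im,Ke} by cluster expansions, for systems regularized at short distances and without a free boundary.

The goal of this paper is to compare the gas \eqref{gibbs} with $\mu_\theta$ in the whole space, with errors that do not depend on $N$, and to deduce the central limit theorem at fixed high temperature up to the boundary.

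The starting point is that the class of potentials with $\Delta V\le\Lambda$ is preserved when one conditions on the position of a particle. We first apply the comparison principle of \cite{AS2} to moments of the random electric potential. This gives pointwise estimates throughout the class. We then bound variances by an induction on $N$ within the class, in which those estimates control the errors.

Several ingredients have precedents. Turning on a test charge gradually goes back to Kirkwood \cite{Kw}, and a related recursion for repulsive gases is used in \cite{MP}. Submean inequalities for the conditional density are central in \cite{Th}. Our induction is a version of the trickle-down method \cite{Op,ALO}, see also \cite{CCL}. The use of positive definiteness of the Mayer function comes from \cite{KKO}. Here that function is not positive definite, and the defect has to be carried through the induction.

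\subsection{Assumptions and results}
We always assume that
\begin{equation}\label{A}
V\in C^2(\R^d),\qquad\Delta V\le\Lambda\ \text{ in }\R^d,\qquad\int e^{-V}<\infty,\qquad\theta\ge1,
\end{equation}
for some $\Lambda>0$. These conditions imply that $V\to\infty$ at infinity, see \eqref{submean}. The small parameter is the plasma parameter $\ep$, to which we associate an error $\delta$:
\[
\ep:=c_d\Lambda^{\frac d2-1}\beta^{\frac d2},\qquad\delta:=\omega(\ep),\qquad\omega(s):=s+\int_0^1r\min(1,sr^{2-d})\,dr.
\]
For $\ep\le1$, the error $\delta$ is comparable to $\ep$ if $d=3$, to $\ep\log(2/\ep)$ if $d=4$, and to $\ep^{2/(d-2)}$ if $d\ge5$. We denote by $\pi_k$ the density of the law of $(x_1,\dots,x_k)$.

\begin{theo}\label{th1}
Assume \eqref{A} and $\ep\le1$. There exists $C(d)$ such that, for all $1\le k\le N$ and all distinct $y_1,\dots,y_k\in\R^d$,
\[
\bigg|\log\frac{\pi_k(y_1,\dots,y_k)}{\mu_\theta(y_1)\cdots\mu_\theta(y_k)}+\frac\theta N\sum_{i<j}\mathsf g(y_i-y_j)\bigg|\le Ck^2\delta.
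\]
\end{theo}

Next, let $S(\xi):=\sum_i\xi(x_i)$ and $\cD:=\{\phi\in H^1_{\rm loc}:\nabla\phi\in L^2\}=\R+\dot H^1$. For $\xi\in L^2(\mu_\theta)$ we set
\begin{equation}\label{defQ}
\cQ(\xi):=\min_{\phi\in\cD}\Big\{c_d\theta\int(\xi-\phi)^2\mu_\theta+\int|\nabla\phi|^2\Big\}.
\end{equation}
The minimizer solves $-\Delta\phi=c_d\theta\mu_\theta(\xi-\phi)$, which is the linearization of \eqref{thermal} with respect to $V$. We write $\cQ_0(\xi)$ and $\cQ_1(\xi)$ for the first and second terms of \eqref{defQ} at the minimizer.

\begin{theo}\label{th2}
There exist $\ep_0,\gamma,C>0$, depending only on $d$, such that the following holds under \eqref{A} whenever $\ep\le\ep_0$ and $N\ge2$. For every $\xi\in L^2(\mu_\theta)$,
\begin{equation}\label{varup}
\frac{c_d\theta}N\Var S(\xi)\le\cQ(\xi)+C\ep^\gamma\cQ_0(\xi)^{\frac1{12}}\cQ(\xi)^{\frac{11}{12}},
\end{equation}
and for every $\xi\in\cD$,
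\begin{equation}\label{varlow}
\frac{c_d\theta}N\Var S(\xi)\ge\cQ(\xi)-C\ep^\gamma\cQ_0(\xi)^{\frac1{12}}\Big(\int|\nabla\xi|^2\Big)^{\frac{11}{12}}.
\end{equation}
\end{theo}

These two theorems make no assumption on the droplet. The errors in Theorem \ref{th2} are negligible not only when $\ep\to0$, but also when the entropic term $\cQ_0$ is negligible. This is what gives exact limits at fixed temperature.

To identify the limits we use the hypotheses of \cite{AS2}: for some $\alpha>0$,
\begin{equation}\label{B}
\partial\Sigma\in C^{1,1},\qquad\Delta V\ge\alpha\ \text{ near }\Sigma,\qquad\zeta\ge\alpha\min(\dist(\cdot,\Sigma)^2,1).
\end{equation}
The droplet need not be connected. Under \eqref{A} and \eqref{B}, the uniform estimate on the potentials in \cite[Theorem 1]{AS2} states that, for $\theta>2$,
\begin{equation}\label{AS}
C^{-1}e^{-\theta\zeta}\le\mu_\theta\le Ce^{-\theta\zeta}\quad\text{in }\R^d,\qquad C=C(V,d).
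\end{equation}

\begin{theo}\label{th3}
There exists $\beta_0(d,\Lambda)>0$ with the following property. Assume \eqref{A} and \eqref{B}, and let $\beta=\beta_N\le\beta_0$. Let $\xi\in C_c^2(\R^d)$ and $\xi_N:=\xi((\cdot-z)/r_N)$, where $\theta r_N^2\to\infty$ and one of the following holds:
\begin{enumerate}
\item[(i)] $r_N=1$, $z=0$, and $\Omega:=\Sigma$;
\item[(ii)] $r_N\to0$, $z$ is interior to $\Sigma$, and $\Omega:=\R^d$;
\item[(iii)] $r_N\to0$, $z\in\partial\Sigma$, and $\Omega:=\{y\cdot\nu\le0\}$, with $\nu$ the outer unit normal at $z$.
\end{enumerate}
Then, as $N\to\infty$,
\[
\sqrt{c_d\beta}\,\big(N^{1/d}r_N\big)^{1-\frac d2}\big(S(\xi_N)-\E S(\xi_N)\big)
\]
converges in law to a centered Gaussian variable of variance
\[
v_\Omega(\xi):=\min\Big\{\int_{\R^d}|\nabla\phi|^2:\ \phi\in\cD,\ \phi=\xi\text{ in }\Omega\Big\}.
\]
\end{theo}

For instance, in dimension three at a fixed $\beta\le\beta_0$, macroscopic linear statistics have Gaussian fluctuations on the scale $N^{1/6}$. As in the plane, the variance is the Dirichlet energy of the harmonic extension of $\xi|_\Sigma$.

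When $\beta\to0$ we can also describe the gas at smaller scales. Let $w$ be the solution of
\begin{equation}\label{profile}
w''=1-e^{-w},\qquad w(-\infty)=0,\qquad w(t)=1+\tfrac12t^2+o(1)\ \text{ as }t\to+\infty.
\end{equation}
This is the Poisson--Boltzmann edge profile of plasma physics \cite{DO}.

\begin{theo}\label{th4}
Assume \eqref{A}, and let $\beta_N\to0$ at any rate compatible with $\theta\ge1$.
\begin{enumerate}
\item[(a)] If $z_N$ is bounded and $\mu_\theta(z_N)\to\varrho$, then $\sum_i\delta_{N^{1/d}(x_i-z_N)}$ converges in law to the Poisson process of intensity $\varrho$.
\item[(b)] If \eqref{B} holds and $\theta\to\infty$, then for $z\in\partial\Sigma$ with outer unit normal $\nu$,
\[
\pi_1\Big(z+\frac y{\sqrt{\theta\Delta V(z)}}\Big)\longrightarrow\frac{\Delta V(z)}{c_d}e^{-w(y\cdot\nu)}\qquad\text{locally uniformly in }y.
\]
\end{enumerate}
\end{theo}

Part (a) proves the Poisson behavior conjectured in \cite{Th}, for $d\ge3$ and under \eqref{A}.

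\begin{remark}
At fixed $\beta$ we do not identify the microscopic point process, nor the mean $\E S(\xi_N)$ on the scale of the fluctuations. The proofs use that $\mathsf g$ is positive and decays at infinity, so they do not apply to $d=2$.
\end{remark}

Section \ref{sec2} contains the comparison principle and the properties of $\mu_\theta$ that we need. In Section \ref{sec3} we estimate the moments of the potential and prove Theorem \ref{th1}. The two halves of Theorem \ref{th2} are proved in Sections \ref{sec4} and \ref{sec5}, and the limit theorems in Section \ref{sec6}.

\section{The comparison principle and first properties}\label{sec2}

In Sections \ref{sec2}--\ref{sec5} we assume $\ep\le1$, and $C$ denotes a constant depending only on $d$. We measure lengths in Debye units, multiplying $x$ by $L:=\sqrt{\Lambda\theta}$. With $g:=\mathsf g/c_d$ and $U:=\theta V(\cdot/L)$, the Gibbs measure becomes
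\[
\PP_N(X)=\frac1{Z_N}\exp\Big(-\ep\sum_{i<j}g(x_i-x_j)-\sum_iU(x_i)\Big),\qquad\Delta U\le1.
\]
We allow any $U$ in the class $\cU$ of finite sums
\[
U=U_0+\sum_js_jg(\cdot-y_j),\qquad s_j\ge0,\quad U_0\in C^2,\quad\Delta U_0\le1,\quad\int e^{-U_0}<\infty.
\]
Given the position $y$ of one particle, the others form a gas in the potential $U+\ep g(\cdot-y)\in\cU$.

If $\log f+|x|^2/(2d)$ is subharmonic, as is the case for $f=e^{-U}$, then Jensen's inequality gives
\begin{equation}\label{submean}
f(x)\le C\fint_{B_r(x)}f\qquad\text{for }0<r\le1.
\end{equation}
Such a function tends to zero at infinity if it is integrable, and is bounded by $C$ if it is a probability density. We also recall that every bounded probability density $f$ satisfies
\begin{equation}\label{pot}
\|g*f\|_\infty+\|f\|_{d/2}\le C\|f\|_\infty^{1-2/d}.
\end{equation}

The thermal equilibrium density of mass $m>0$ in the potential $U\in\cU$ is the solution of
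\[
n=e^{c-U-h},\qquad h:=g*n,\qquad\int n=m,
\]
where $c$ is a constant. We put $\mu:=n/m$. To construct it, one minimizes $\frac m2\iint g(x-y)\,d\mu\,d\mu$ plus the entropy of $\mu$ relative to $e^{-U}dx$. Both terms are weakly lower semicontinuous and bounded below, and the second has compact sublevel sets. The equation follows by the variations used in \cite[Section 2]{AS2}, and uniqueness follows from Lemma \ref{comp} below.

The function $n$ is continuous, satisfies \eqref{submean}, and vanishes at infinity and at the points $y_j$. Away from these points, $\Delta\log n\ge n-1$. Hence, by the maximum principle and \eqref{submean},
\begin{equation}\label{nbound}
n\le1,\qquad\mu\le C.
\end{equation}
For the gas \eqref{gibbs} we take $m=\ep N$, and then $n=c_d\Lambda^{-1}\mu_\theta(\cdot/L)$.

We call a bounded continuous function $u$ \emph{neutral} if there is a constant $u_\infty$ such that $\fint_{B_R}|u-u_\infty|=o(R^{2-d})$ as $R\to\infty$. If $\sigma\in L^1\cap L^\infty$ has integral zero, then $g*\sigma$ is neutral. Indeed,
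\begin{equation}\label{neutral}
R^{d-2}\fint_{B_R}|g*\sigma|\le\int|\sigma(y)|\fint_{B_1}|g(x-y/R)-g(x)|\,dx\,dy,
\end{equation}
and the inner integral is bounded and tends to zero for each $y$.

\begin{lem}\label{maxp}
Let $u$ be neutral. Suppose that $\Delta u\ge f$ in $\{u>t\}$ in the sense of distributions, with $f>0$ almost everywhere in that set. Then $u\le t$.
\end{lem}

\begin{proof}
The function $v:=(u-t)_+$ is bounded, subharmonic and neutral. By the Riesz representation, $v=\sup v-g*\lambda$ with $\lambda\ge0$, and $\fint_{B_R}v\to\sup v$. Thus $v_\infty=\sup v$. Since $\fint_{B_R}g*\lambda\ge C^{-1}R^{2-d}\lambda(B_R)$, neutrality forces $\lambda=0$. So $v$ is constant, and the constant is zero because $f>0$.
\end{proof}

\begin{lem}\label{comp}
Let $\tilde n\ge0$ be bounded with $\int\tilde n=\int n$, and let $W$ differ from $g*(\tilde n-n)$ by a constant. If $\tilde n\le ne^{-W}$, then $W\le0$. If $\tilde n\ge ne^{-W}$, then $W\ge0$. Consequently, if $\tilde n=ne^{-W-b}$ for a bounded function $b$, then $|\log(\tilde n/n)|\le2\|b\|_\infty$.
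\end{lem}

\begin{proof}
In the first case $\Delta W=n-\tilde n\ge n(1-e^{-W})$, and Lemma \ref{maxp} applies. In the second case we apply it to $-W$. The last claim follows by using both cases for $W\pm\|b\|_\infty$.
\end{proof}

\begin{lem}\label{response}
Let $v:=sg(\cdot-x)$ with $s\ge0$. Write the thermal equilibrium density of $U+v$ with the same mass as $n$ in the form $n^v=ne^{-v-W}$. Then
\[
-C\omega(s)\le W\le0.
\]
\end{lem}

\begin{proof}
We have $W=g*(n^v-n)+W_\infty$ for a constant $W_\infty$, which is the limit of $W$ at infinity. Lemma \ref{comp} gives $W\le0$, so $W_\infty\le0$.

\smallskip
{\it Step 1.} We bound $W_\infty$ from below. For $t>0$, the function $(v+W-t)_+$ has compact support. By Kato's inequality,
\[
\Delta(v+W-t)_+\ge(n-n^v)\one_{\{v+W>t\}}-s\delta_x.
\]
Integrating and letting $t\to0$ gives $\int(n-n^v)_+\le s$, hence $\|n^v-n\|_1\le2s$. By \eqref{pot} and \eqref{nbound},
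\[
\int(W-W_\infty)\mu=\int(g*\mu)(n^v-n)\le Cs.
\]
Since $\int e^{-v-W}\mu=1$, Jensen's inequality gives $\int W\mu\ge-\int v\mu\ge-Cs$. Therefore $W_\infty\ge-Cs$.

\smallskip
{\it Step 2.} We use the barrier
\[
z:=g*\big(\one_{B_1(x)}(\min(1,v)+s|B_1|^{-1})\big).
\]
It satisfies $0\le z\le z(x)\le C\omega(s)$, and $z\ge v$ outside $B_1(x)$. Where $W-W_\infty+z<0$ we have $W<-z$. Using $n\le1$, we get there
\[
-\Delta W\ge n(e^{z-v}-1)\ge-\one_{B_1(x)}\min(1,v)\ge\Delta z.
\]
Thus $W-W_\infty+z$ is superharmonic where it is negative, and it tends to zero at infinity. It is therefore nonnegative, which concludes the proof.
\end{proof}

\section{Moments of the potential and pointwise estimates}\label{sec3}

Fix $U\in\cU$ and $N\ge1$, and let $n=\ep N\mu$ be the thermal equilibrium density of mass $\ep N$. For a finite configuration $Y$, we define
\[
\Phi_Y:=\ep\sum_{y\in Y}g(\cdot-y),\qquad a_Y:=\log\int e^{h-\Phi_Y}\mu,\qquad\psi_Y:=\Phi_Y-h+a_Y,\qquad p_Y:=e^{-\psi_Y}\mu.
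\]
Then $p_Y$ is the probability density proportional to $e^{-U-\Phi_Y}$. Writing $X=(x_1,X')$, the conditional density of $x_1$ given $X'$ is $p_{X'}$. In particular,
\begin{equation}\label{onepoint}
\pi:=\pi_1=\mu\,\E e^{-\psi_{X'}}.
\end{equation}
By \eqref{submean} and \eqref{pot}, $p_Y\le C$ and $g*p_Y\le C$. Since $a_{Y+y}-a_Y=\log\int e^{-\ep g(\cdot-y)}p_Y$, Jensen's inequality yields
\begin{equation}\label{incr}
-C\ep\le a_{Y+y}-a_Y\le0.
\end{equation}
For fixed $N$ and $U$, it follows that $a_X$ is bounded and $\psi_X$ is bounded below. We will use that $\ep\le\delta\le3/2$, and that $\omega(t\ep)\le(1+t)\delta$ by concavity.

\begin{lem}\label{lower}
For all $x$ and $q\ge1$, we have $\E e^{-q\psi_{X'}(x)}\le e^{Cq^2\delta}$.
\end{lem}

\begin{proof}
For $t\ge0$, let $\E_t$ be the expectation under the symmetric probability measure proportional to $e^{-t\psi_X(x)}\PP_N$. Let $\tilde n$ be $\ep N$ times its first marginal, which is bounded. We put
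\[
v:=t\ep g(\cdot-x),\qquad u:=\E_t\psi_X=g*(\tilde n-n)+\E_ta_X.
\]
By \eqref{incr}, the new conditional density of $x_1$ given $X'$ is at least $p_{X'}e^{-v-Ct\ep}$. Moreover $\psi_{X'}\le\psi_X+C\ep$. With $b:=C(1+t)\ep$ and the notation of Lemma \ref{response}, Jensen's inequality gives
\[
\tilde n\ge ne^{-v-u-b}=n^ve^{-(u+b-W)}.
\]
The function $u+b-W$ differs from $g*(\tilde n-n^v)$ by a constant. Lemmas \ref{comp} and \ref{response} thus give $u\ge W-b\ge-C(1+t)\delta$.

Since $\frac d{dt}\log\E e^{-t\psi_X(x)}=-u(x)$, integrating from $0$ to $q$ proves the bound for $\psi_X$. To pass to $\psi_{X'}$, we use $\psi_X(x)\le\psi_{X'}(x)+\ep g(x-x_1)$ and $g*p_{X'}\le C$. They give
\[
\E\big[e^{-q\psi_X(x)}\,\big|\,X'\big]\ge e^{-q\psi_{X'}(x)-Cq\ep}.\qedhere
\]
\end{proof}

By \eqref{onepoint} and \eqref{nbound}, we obtain $N\pi\le C/\ep$. This holds for every $U\in\cU$ and every $N$, so conditioning successively gives $\frac{N!}{(N-k)!}\pi_k\le(C/\ep)^k$. Expanding the product, we find
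\begin{equation}\label{poisson}
\E\prod_i(1+f(x_i))\le\exp\Big(\frac C\ep\int f\Big)\qquad\text{for all }f\ge0.
\end{equation}

Positive exponential moments of $\psi_X(x)$ are infinite, so we first average. Let $\chi:=\one_{B_1}/|B_1|$ and $\bar\psi_Y:=\psi_Y*\chi$. By \eqref{incr}, $|\bar\psi_{Y+y}-\bar\psi_Y|\le C\ep$.

\begin{lem}\label{upper}
For all $x$ and $q\ge1$, we have $\E e^{q\bar\psi_{X'}(x)}\le e^{Cq(1+q\delta)}$.
\end{lem}

\begin{proof}
It suffices to bound $u(x):=\E e^{q\bar\psi_X(x)}$. For fixed $N$ and $U$, the function $\bar\psi_X$ is bounded uniformly in $X$. Hence $u$ is neutral, by \eqref{neutral} and dominated convergence. We have $\Delta\bar\psi_X=\chi*n-\ep\sum_i\chi(\cdot-x_i)$. Dropping the nonnegative gradient term and conditioning on $X'$, we get
\begin{equation}\label{lapu}
\Delta u(x)\ge q\int\chi(x-y)n(y)\Big(u(x)-e^{Cq\ep}\,\E e^{q\bar\psi_{X'}(x)-\psi_{X'}(y)}\Big)dy.
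\end{equation}
Let $|x-y|<1$, $a:=2^{-d}$ and $A:=B_2(y)\setminus B_1(x)$. Since $\Delta\psi_{X'}\le1$,
\[
\psi_{X'}(y)\ge\fint_{B_2(y)}\psi_{X'}-C=a\bar\psi_{X'}(x)+(1-a)\fint_A\psi_{X'}-C.
\]
We apply H\"older's inequality with exponents $q/(q-a)$ and $q/a$, then Jensen's inequality on $A$ and Lemma \ref{lower}. This gives
\[
\E e^{q\bar\psi_{X'}(x)-\psi_{X'}(y)}\le e^{C(1+q\delta)}u(x)^{1-a/q}.
\]
The right side of \eqref{lapu} is therefore positive wherever $u>e^{Cq(1+q\delta)}$, and we conclude by Lemma \ref{maxp}.
\end{proof}

\begin{lem}\label{mean}
For all $x$, we have $\E\psi_{X'}(x)\le C\delta$ and $\E|\psi_{X'}(x)|\le C\sqrt\delta$.
\end{lem}

\begin{proof}
Write $\psi:=\psi_{X'}(x)$.

\smallskip
{\it Step 1.} We show that $\E(\psi-A)_+\le C\delta$ for some $A=A(d)\ge1$. Let $f:=\ep\one_{B_1(x)}g(\cdot-x)$. Since $h\ge h*\chi$, and $g*\chi=g$ outside $B_1$,
\begin{equation}\label{split}
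\psi\le\bar\psi_{X'}(x)+\sum_{y\in X'}f(y)=\bar\psi_{X'}(x)+\Xi+\sum_{y\in X'}(f(y)-1)_+,
\end{equation}
where $\Xi:=\sum_{y\in X'}\min(1,f(y))$. We have $\int f\le C\ep$ and $\int f\min(1,f)\le C\ep\delta$. So the last sum in \eqref{split} has expectation at most $C\delta$.

Next, $e^{qt}-1\le qt+e^qt^2$ for $t\in[0,1]$, so \eqref{poisson} gives
\begin{equation}\label{Xi}
\E e^{q\Xi}\le\exp\big(C(q+\delta e^q)\big).
\end{equation}
Choosing $q=\log(e+1/\delta)$, we find $\E(\Xi-C)_+\le\delta$. Finally, Lemma \ref{upper} with $q=2/\delta$ gives $\E(\bar\psi_{X'}(x)-C)_+\le\delta$. The claim follows.

\smallskip
{\it Step 2.} Suppose that $\E e^{-\psi}\ge1$ at the point $x$. Lemma \ref{lower} with $q=2$ then gives $\E(1-e^{-\psi})^2\le C\delta$. For all real $t$,
\[
t\le(1-e^{-t})+C(1-e^{-t})^2+(t-A)_+.
\]
Hence $\E\psi\le C\delta$ at such a point.

Now consider the neutral function $u:=\E\psi_X$. It differs from $\E\psi_{X'}$ by at most $C\ep$, and $\Delta u=n(1-\E e^{-\psi_{X'}})$ by \eqref{onepoint}. We have just shown that the last factor is positive wherever $u>C\delta$. Lemma \ref{maxp} gives $u\le C\delta$ everywhere.

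Finally, $\E\psi_-\le q^{-1}\E e^{-q\psi}\le C\sqrt\delta$ with $q=2/\sqrt\delta$. This gives the second bound.
\end{proof}

The next statement is Theorem \ref{th1} in Debye units, for the whole class $\cU$.

\begin{prop}\label{marg}
For $U\in\cU$ and $1\le k\le N$, the density $\pi_k(y_1,\dots,y_k)$ agrees with
\[
\prod_i\mu(y_i)\,\exp\Big(-\ep\sum_{i<j}g(y_i-y_j)\Big)
\]
up to a factor between $e^{-Ck^2\delta}$ and $e^{Ck^2\delta}$.
\end{prop}

\begin{proof}
For $k=1$, the upper bound follows from \eqref{onepoint} and Lemma \ref{lower}. The lower bound follows from Jensen's inequality and Lemma \ref{mean}.

For $0\le j<k$, let $\mu_j$ be the normalized thermal equilibrium density of mass $\ep(N-j)$ in the potential $U+\ep\sum_{i\le j}g(\cdot-y_i)$. Applying the case $k=1$ to the successive conditional laws shows that $\pi_k$ agrees with $\prod_j\mu_j(y_{j+1})$ up to a factor $e^{\pm Ck\delta}$.

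It remains to compare $\mu_j$ with $\mu_{j-1}$. By Lemma \ref{response}, adding the charge at $y_j$ multiplies the density by $e^{-\ep g(\cdot-y_j)}$, up to a factor $e^{\pm C\delta}$. Lowering the mass by $\ep$ amounts to adding $b=-\ep g*\mu_j$ to the potential, and $|b|\le C\ep$. By Lemma \ref{comp}, this costs a factor $e^{\pm C\ep}$. We conclude by summing the errors.
\end{proof}

\section{Upper bound on the variance}\label{sec4}

In this section and the next, $\ep$ is small depending on $d$. We write $\eta$ for a quantity of the form $C\ep^\gamma$ with $\gamma(d)>0$, which may change from line to line. We also set $\|\sigma\|_{-1}^2:=\int\sigma\,(g*\sigma)$.

In Debye units, Theorem \ref{th2} compares $\ep\Var S(\xi)$ with
\[
\cQ=\min_{\phi\in\cD}\Big\{\int n(\xi-\phi)^2+\int|\nabla\phi|^2\Big\}.
\]
If $\phi$ is the minimizer, then $\sigma:=n(\xi-\phi)=-\Delta\phi$ satisfies
\begin{equation}\label{EL}
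\int\sigma=0,\qquad\|\sigma\|_2^2\le\int\frac{\sigma^2}n=\cQ_0,\qquad\|\sigma\|_{-1}^2=\cQ_1,\qquad\int\sigma\xi=\cQ.
\end{equation}
By the Sobolev and H\"older inequalities, for any density $\rho$,
\begin{equation}\label{sob}
\|f\rho\|_{-1}^2\le C\|\rho\|_{d/2}\int f^2\rho.
\end{equation}

\subsection{A preliminary lemma}

\begin{lem}\label{kernel}
Let $F\in C^2([0,\infty))$ satisfy $F(0)=0$, $F'(0)=1$ and $|F'(t)|+|F''(t)|\le Ce^{-t}$. Then $F(\ep g)=\ep g*\chi_F$, where $\int\chi_F=1$, and $\chi_F\ge0$ if $F$ is concave. Moreover, the Fourier symbol of convolution with $F(\ep g)$ differs from $\ep|k|^{-2}$ by at most $\eta_0\ep|k|^{-3/2}$, where $\eta_0:=C\ep^{1/(2d-4)}$.
\end{lem}

\begin{proof}
We have $-\Delta F(g)=\chi_1:=-F''(g)|\nabla g|^2$. By the coarea formula, $\int\chi_1=-\int_0^\infty F''=1$ and
\[
\int|x|^{1/2}|\chi_1|\le C\int_0^\infty t^{-1/(2d-4)}e^{-t}\,dt\le C.
\]
Hence $|\hat\chi_1(k)-1|\le C|k|^{1/2}$. The lemma follows by scaling, since $\ep g(x)=g(x/\ell)$ for $\ell=\ep^{1/(d-2)}$.
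\end{proof}

Let $G$ be the Fourier multiplier with symbol $|k|^{-2}(1-\eta_0\min(1,|k|^{1/2}))$. We set $\|\sigma\|_G^2:=\int\sigma G\sigma$, which is comparable to $\|\sigma\|_{-1}^2$. We denote by $[\phi]$ the dual norm on $\dot H^1$, extended to $\cD$ by ignoring constants. H\"older's inequality in Fourier variables gives
\begin{equation}\label{interp}
[\phi]^2\le\|\nabla\phi\|_2^2+2\eta_0\|\nabla\phi\|_2^{3/2}\|\Delta\phi\|_2^{1/2}.
\end{equation}
By Lemma \ref{kernel}, the Mayer function $\mathsf m:=1-e^{-\ep g}$ satisfies
\begin{equation}\label{mayer}
\int\sigma\,(\mathsf m*\sigma)\ge\ep\|\sigma\|_G^2-\eta_0\ep\|\sigma\|_2^2.
\end{equation}

\subsection{Main proof}
For a gas of $N$ particles, let $p:=p_{X'}$ and define
\[
M_j:=\E p^j,\qquad D(t):=\pi+tM_2+4t^2M_3,\qquad\Theta:=\E\|p\|_\infty.
\]
The functions $D(t)$ and the number $\Theta$ are expectations of functionals of $p$. They are therefore the averages of the same quantities for the gas conditioned on $x_N$. Section \ref{sec3} gives
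\begin{equation}\label{moments}
\pi^j\le M_j\le C\pi^j\quad(j=2,3),\qquad\|\pi\|_\infty\le\frac C{\ep N},\qquad\|\pi\|_\infty\le\Theta\le C.
\end{equation}
By \eqref{submean}, we also have
\begin{equation}\label{Theta}
\Theta^2\le C\,\E\int p^2=C\int M_2\le\frac C{\ep N}.
\end{equation}
Finally, we set
\[
\kappa_N:=\eta_0\ep\Big(4-\frac2N\Big),\qquad t_N:=(N-1)\kappa_N,\qquad b_N:=\ep^{1/2}\big(2-N^{-1/6}\big).
\]

\begin{prop}\label{induct}
If $\ep$ is small enough, then for all $N\ge2$, $U\in\cU$, $\xi\in L^2(\pi)$ and $\phi\in\cD$,
\begin{equation}\label{HN}
\frac1N\Var S(\xi)\le\int D(t_N)(\xi-\phi)^2+\frac{1+b_N\Theta^{1/6}}{(N-1)\ep}[\phi]^2.
\end{equation}
\end{prop}

\begin{proof}
{\it Step 1.} We rewrite \eqref{HN} as an inequality between operators. Let $\cH$ be the space of functions of mean zero in $L^2(\pi)$. On $\cH$ we define
\[
\tau f(x):=-\E[f(x_2)\mid x_1=x],\qquad\bc:=1-(N-1)\tau,
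\]
so that $\Var S(f)=N\langle f,\bc f\rangle$.

By Proposition \ref{marg}, $\pi_2\le e^{C\delta}\pi\otimes\pi$. Thus $\tau$ is compact and self-adjoint. It is represented on $\cH$ by the nonnegative symmetric kernel $e^{C\delta}\pi\otimes\pi-\pi_2$, whose marginals are $(e^{C\delta}-1)\pi$. Hence $\|\tau\|\le C\delta\le1/4$. The operator $\bc$ is nonnegative and injective, since $S(f)$ is constant only if $f$ is. By compactness of $\tau$, it is invertible. We set
\[
T:=\frac{\bc^{-1}-1}{N-1}=\tau\bc^{-1}.
\]

Next, let
\[
e(t):=\frac{1-\pi/D(t)}t=\frac{M_2+4tM_3}{D(t)}.
\]
For $0\le t\le t_N$, \eqref{moments} gives $t\pi\le C\eta_0$, and therefore $4tM_3\le M_2$. Since $M_2^2\le\pi M_3$,
\[
D(t)^2e'(t)=4\pi M_3-(M_2+4tM_3)^2\ge0.
\]
So $e$ is nondecreasing on $[0,t_N]$, and $\pi\le e(t)\le C\pi$ there. We define nonnegative operators on $\cH$ by
\[
\langle f,E(t)f\rangle:=\int e(t)f^2\pi,\qquad\langle f,Kf\rangle:=\ep\|f\pi\|_G^2.
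\]
By \eqref{pot}, \eqref{sob} and \eqref{moments},
\begin{equation}\label{norms}
\kappa_N\|E(t)\|\le\frac{C\eta_0}N,\qquad\|K\|\le C\ep\|\pi\|_\infty^{1/3}\le C\ep^{5/6}N^{-1/6}\Theta^{1/6}.
\end{equation}

For $a>0$, consider on $\cH$ the quadratic form
\[
\xi\mapsto\inf_{\phi\in\cD}\Big\{\int D(t)(\xi-\phi)^2+\frac{[\phi]^2}{a\ep}\Big\}.
\]
Its Legendre transform is $\int f^2\pi^2/D(t)+a\ep\|f\pi\|_G^2$. So it is the form associated with the operator
\begin{equation}\label{legendre}
(1-tE(t)+aK)^{-1}.
\end{equation}
It follows that \eqref{HN} is equivalent to
\begin{equation}\label{HN2}
T\ge\alpha_NK-\kappa_NE(t_N),\qquad\alpha_N:=(1+b_N\Theta^{1/6})^{-1}\in[\tfrac12,1].
\end{equation}

\smallskip
{\it Step 2.} The case $N=2$. Here $T=\tau/(1-\tau)\ge\tau$. With $\rho:=e^{-U}/\int e^{-U}$ and a normalizing constant $Z$, we have
\[
\pi_2(x,y)=Z^{-1}\rho(x)\rho(y)(1-\mathsf m(x-y)),\qquad\pi=Z^{-1}\rho\,(1-\varphi),\qquad\varphi:=\mathsf m*\rho.
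\]
Let $\varkappa:=\ep\|\rho\|_\infty^{1/3}\le C\ep$. By Lemma \ref{kernel}, $\varphi/\ep$ is the potential of a probability density bounded by $\|\rho\|_\infty$. Using \eqref{pot} and the Hardy--Littlewood--Sobolev inequality, we get
\[
\|\varphi\|_\infty+\|\nabla\varphi\|_d\le C\varkappa,\qquad\|\nabla\varphi\|_2^2\le C\ep\varkappa.
\]
Thus $1-C\varkappa\le Z\le1$ and $\rho\le(1+C\ep)\pi$. In particular, $\varkappa\le C\ep\Theta^{1/6}$. Multiplication by $\varphi$ has norm at most $C\varkappa$ on $\dot H^1$, hence on its dual.

For $f\in\cH$ we have $\int f\rho=\int f\rho\varphi$. We deduce that
\[
\|f\pi\|_G\le(1+C\varkappa)\|f\rho\|_G,\qquad\Big(\int f\rho\Big)^2\le C\ep\varkappa\|f\rho\|_G^2.
\]
Together with \eqref{mayer}, this gives
\[
\langle f,\tau f\rangle=\frac1Z\Big(\int f\rho\,\big(\mathsf m*(f\rho)\big)-\Big(\int f\rho\Big)^2\Big)\ge(1-C\varkappa)\langle f,Kf\rangle-2\eta_0\ep\int f^2\pi^2.
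\]
Since $b_2\ge\ep^{1/2}$, $\kappa_2=3\eta_0\ep$ and $e\ge\pi$, this proves \eqref{HN2} for $N=2$.

\smallskip
{\it Step 3.} Let $N\ge3$, and assume \eqref{HN} for $N-1$ particles and all potentials in $\cU$. For $\xi\in\cH$ we have $\E[S(\xi)\mid x_N]=(\bc\xi)(x_N)$. By the law of total variance,
\[
\frac1{N-1}\E\Var(S(\xi)\mid x_N)=\langle\xi,\bc'\xi\rangle,\qquad\bc':=\frac{N\bc-\bc^2}{N-1}=\bc(1+\tau).
\]
We apply the induction hypothesis to the conditioned gas, with a fixed $\phi$, and average over $x_N$. By the tower property and the concavity of $\Theta\mapsto\Theta^{1/6}$,
\[
\langle\xi,\bc'\xi\rangle\le\int D(t_{N-1})(\xi-\phi)^2+\frac{1+b_{N-1}\Theta^{1/6}}{(N-2)\ep}[\phi]^2.
\]
Here $D$ and $\Theta$ refer to the gas of $N$ particles. With $\alpha':=(1+b_{N-1}\Theta^{1/6})^{-1}$, it follows from \eqref{legendre} that
\begin{equation}\label{Tprime}
T':=\frac{(\bc')^{-1}-1}{N-2}\ge B:=\alpha'K-\kappa_{N-1}E(t_{N-1})\ge-\frac1{3N}.
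\end{equation}
The last inequality comes from \eqref{norms}.

\smallskip
{\it Step 4.} We pass from $T'$ to $T$. Both are functions of $\tau$, so we may compute on its spectrum:
\[
T'=T\Big(1+\frac\tau{(N-2)(1+\tau)}\Big),\qquad\frac\tau{1+\tau}=\frac T{1+NT}.
\]
Since $|\tau|\le1/4$, the factor in parentheses is at least $2/3$. Then \eqref{Tprime} gives $1+NT\ge1/2$. Therefore
\[
T=\frac{T'}{1+\varsigma T'},\qquad0\le\varsigma:=\frac{T/T'}{(N-2)(1+NT)}\le\frac3{N-2}\le\frac9N.
\]
Hence $T\ge F(T')$, where $F(t):=t/(1+9t/N)$. This function is operator monotone on $(-N/9,\infty)$, so
\[
T\ge F(B)\ge B-\frac{14}NB^2.
\]
Writing $E=E(t_{N-1})$, we have $B^2\le2\|K\|K+2\kappa_{N-1}^2\|E\|E$. By \eqref{norms},
\[
T\ge\big(\alpha'-C\ep^{5/6}N^{-7/6}\Theta^{1/6}\big)K-\kappa_{N-1}\big(1+C\eta_0N^{-2}\big)E(t_{N-1}).
\]
On the other hand,
\[
\alpha'-\alpha_N\ge\tfrac1{24}\ep^{1/2}N^{-7/6}\Theta^{1/6},\qquad\kappa_N-\kappa_{N-1}\ge2\eta_0\ep N^{-2},\qquad E(t_{N-1})\le E(t_N).
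\]
This proves \eqref{HN2}, provided $\ep$ is small depending only on $d$.
\end{proof}

\begin{proof}[Proof of \eqref{varup}]
We take for $\phi$ in \eqref{HN} the minimizer of $\cQ$. By Proposition \ref{marg} and \eqref{moments}, $\ep ND(t_N)\le(1+\eta)n$. Using \eqref{EL}, \eqref{interp} and \eqref{Theta}, we obtain
\[
\ep\Var S(\xi)\le(1+\eta)\cQ_0+\frac N{N-1}\big(1+\eta\min(1,(\ep N)^{-1/12})\big)\big(\cQ_1+\eta\cQ_1^{3/4}\cQ_0^{1/4}\big).
\]
Since $\|n\|_{d/2}\le C\ep N$, \eqref{sob} gives $\cQ_1\le C\ep N\cQ_0$. Hence $\cQ_1/N\le C\ep\cQ_0$ and $(\ep N)^{-1/12}\cQ_1\le C\cQ_0^{1/12}\cQ^{11/12}$. The result follows.
\end{proof}

We will also need that $Z_N/N!$ is log-concave in $N$, for fixed $\ep$ and $U$.

\begin{lem}\label{logconc}
For $N\ge2$, the ratio $\Gamma:=Z_NZ_{N-2}/Z_{N-1}^2$ satisfies $(N-1)\Gamma\le N$.
\end{lem}

\begin{proof}
Let $f$ be the uniform probability density on $B_{2R}\setminus B_R$. We apply \eqref{HN} with $\xi=f/\pi$ and $\phi=0$. Subtracting $\int\xi^2\pi$ from both sides gives
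\[
(N-1)\iint f(x)f(y)\frac{\pi_2(x,y)}{\pi(x)\pi(y)}\,dx\,dy-N\le Ct_N\int f^2.
\]
If $\E_j$ denotes the expectation for $j$ particles, then
\[
\frac{\pi_2(x,y)}{\pi(x)\pi(y)}=\Gamma e^{-\ep g(x-y)}\frac{\E_{N-2}e^{-\Phi_Y(x)-\Phi_Y(y)}}{\E_{N-1}e^{-\Phi_Y(x)}\,\E_{N-1}e^{-\Phi_Y(y)}}.
\]
The three expectations tend to $1$ as $|x|,|y|\to\infty$. We conclude by letting $R\to\infty$.
\end{proof}

\section{Lower bound on the variance}\label{sec5}

We prove \eqref{varlow} by a Cram\'er--Rao argument. We perturb $\PP_N$ by adding, to a gas of $N-1$ particles, one particle with the signed law $\sigma$ of \eqref{EL}. This law must first be modified so that it avoids the other particles.

\smallskip
{\it Step 1.} We discretize $\sigma$. Tile $\R^d$ by cubes $Q$ of side $s:=\ep^{1/(d-1)}$, so that $s^d=s\ep$ and $\ep s^{2-d}=s$. Let $Q^*$ be the union of the cubes which touch $Q$, including $Q$ itself, and let $n(Q):=\int_Qn$. We call $Q$ \emph{good} if $\sup_Qn\le s^{-d-1/2}n(Q)$, and \emph{bad} otherwise. By \eqref{submean}, each bad cube $Q$ has a neighbor $Q'$ with $n(Q)\le Cs^{1/2}n(Q')$.

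For sequences indexed by the cubes, let $I(\lambda):=\sum_Q\lambda_Q^2/n(Q)$ and
\[
(\mathcal T\lambda)_P:=\sum_{Q\text{ bad},\ Q'=P}\lambda_Q.
\]
Then $I(\mathcal T\lambda)\le Cs^{1/2}I(\lambda)$. We set
\[
\lambda^0_Q:=\int_Q\sigma,\qquad\lambda^1:=\sum_{j\ge0}\mathcal T^j\lambda^0,\qquad\lambda:=\one_{\rm good}\,\lambda^1.
\]
By the Cauchy--Schwarz inequality, $I(\lambda^0)\le\cQ_0$. Hence $I(\lambda)\le I(\lambda^1)\le(1+\eta)\cQ_0$. These sequences are summable because $n\in L^1$. We have $\lambda-\lambda^0=(\mathcal T-\one_{\rm bad})\lambda^1$, and in particular $\sum_Q\lambda_Q=0$.

Let $u_Q$ denote the average of a function $u\in\cD$ over $Q$. The Poincar\'e inequality and $n(Q)\le s^d$ give
\begin{equation}\label{dipoles}
\Big|\sum_Q(\lambda_Q-\lambda_Q^0)u_Q\Big|=\Big|\sum_{Q\text{ bad}}\lambda_Q^1(u_{Q'}-u_Q)\Big|\le Cs\,\cQ_0^{1/2}\|\nabla u\|_2.
\end{equation}

\smallskip
{\it Step 2.} We adapt the measure to a configuration $Y$. For a good cube $Q$, let
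\[
\nu_Q:=\frac{n\one_Q}{n(Q)},\qquad\Phi_Y^Q:=\Phi_{Y\cap Q^*},\qquad Z_Y^Q:=\int e^{-\Phi_Y^Q}\nu_Q,\qquad N_Y^Q:=\#(Y\cap Q^*).
\]
We then define
\[
\sigma^Y:=\sum_{Q\text{ good}}\lambda_Q\,\frac{e^{-\Phi_Y^Q}\nu_Q}{Z_Y^Q}.
\]
This function has integral zero. Since $Q$ is good, $\ep g*\nu_Q\le Cs^{1/2}$. So Jensen's inequality gives
\begin{equation}\label{ZQ}
Z_Y^Q\ge\exp\big(-Cs^{1/2}N_Y^Q\big).
\end{equation}
By \eqref{poisson}, each exponential moment of $N_Y^Q$ is bounded, whatever the number of particles in the gas. As $\int\nu_Q^2\le1/n(Q)$, we obtain the first of the two estimates
\begin{equation}\label{sigmaY}
\E_j\|\sigma^Y\|_2^2\le C\cQ_0,\qquad\E_j\|\sigma^Y-\sigma\|_{-1}^2\le Cs^2\cQ_0\qquad\text{for all }j.
\end{equation}
The second follows from the first, from \eqref{dipoles}, and from the Poincar\'e inequality in each cube.

Let
\[
H_1:=\sigma^{X'}(x_1)\frac{\PP_{N-1}(X')}{\PP_N(X)}.
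\]
We define $H_2,\dots,H_N$ by symmetry, and set $H:=\frac1N\sum_iH_i$. We will see in Step 3 that $H\in L^2$. Since $\int\sigma^Y=0$, we have $\E H=0$. By \eqref{EL} and \eqref{sigmaY},
\begin{equation}\label{cov}
\Cov(S(\xi),H)=\E_{N-1}\int\xi\sigma^Y\ge\cQ-Cs\,\cQ_0^{1/2}\|\nabla\xi\|_2.
\end{equation}

\smallskip
{\it Step 3.} We estimate the diagonal part of $\E H^2$. Let $a:=a_{X'}$. The law of $X'$ under $\PP_N$ is proportional to $e^a\PP_{N-1}$. Hence
\[
H_1=\frac{R\,\sigma^{X'}(x_1)}{p_{X'}(x_1)},\qquad R:=\frac{e^{-a}}{\E e^{-a}},
\]
and therefore
\[
\frac1N\E H_1^2=\ep\sum_Q\frac{\lambda_Q^2}{n(Q)}\int\nu_Q(x)\,\E\Big[R^2\big(Z_{X'}^Q\big)^{-2}e^{\psi_{X'}(x)-2\Phi_{X'}^Q(x)}\Big]dx.
\]
Letting $x\to\infty$ in Lemmas \ref{lower} and \ref{mean}, Fatou's lemma gives $\E e^{-qa}\le e^{Cq^2\delta}$ and $\E|a|\le C\sqrt\delta$. By \eqref{ZQ}, the quantity in brackets is then at most $e^W$, where
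\[
W:=C\sqrt\delta+2a_-+Cs^{1/2}N_{X'}^Q+\big(\psi_{X'}(x)-\Phi_{X'}^Q(x)\big)_+.
\]
Lemma \ref{mean} shows that $\E W\le\eta$.

For $x\in Q$, each particle outside $Q^*$ contributes at most $Cs\le1$ to $\Phi_{X'}(x)$. So \eqref{split} gives $\psi_{X'}(x)-\Phi_{X'}^Q(x)\le\bar\psi_{X'}(x)+\Xi$. By Lemma \ref{upper}, \eqref{Xi} and H\"older's inequality, $\E e^{3W}\le C$. Thus
\[
\E e^W-1\le\E[We^W]\le(\E W)^{1/2}(\E e^{3W})^{1/2}\le\eta.
\]
We conclude that
\begin{equation}\label{diag}
\frac1N\E H_1^2\le(1+\eta)\ep\cQ_0.
\end{equation}

\smallskip
{\it Step 4.} We estimate the off-diagonal part. The explicit form of the Gibbs measures gives
\[
\E H_1H_2=\Gamma\,\E_{N-2}J(Y),\qquad J(Y):=\iint\sigma^{Y+y}(x)\,\sigma^{Y+x}(y)\,e^{\ep g(x-y)}\,dx\,dy.
\]
Choose $F$ as in Lemma \ref{kernel} with $F(t)=e^t-1$ on $[0,1]$. If $x$ and $y$ lie in cubes which do not touch, then the integrand equals
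\[
\sigma^Y(x)\sigma^Y(y)\big(1+F(\ep g(x-y))\big).
\]
Now let $x\in Q$ and $y\in P$, where $Q$ and $P$ touch. The factor $e^{\ep g(x-y)}$ is then cancelled by $e^{-\Phi_{Y+y}^Q(x)}$. By \eqref{ZQ}, the integral over $Q\times P$ of either expression is bounded in absolute value by $C|\lambda_Q\lambda_P|\exp(N_Y^Q+N_Y^P)$. In expectation, these terms contribute at most
\[
C\sum_Q\lambda_Q^2\le Cs^dI(\lambda)\le Cs\ep\cQ_0.
\]
Using $\int\sigma^Y=0$, Lemma \ref{kernel} and \eqref{sigmaY}, we obtain
\begin{align*}
\frac1\ep\E_{N-2}J&\le\E_{N-2}\Big[\|\sigma^Y\|_{-1}^2+\eta\|\sigma^Y\|_{-1}^{3/2}\|\sigma^Y\|_2^{1/2}\Big]+Cs\cQ_0\\
&\le\cQ_1+\eta\cQ^{3/4}\cQ_0^{1/4}.
\end{align*}

Since $\E H^2=\frac1N\E H_1^2+\frac{N-1}N\E H_1H_2$, Lemma \ref{logconc} and \eqref{diag} give
\[
\ep^{-1}\E H^2\le\cQ+\eta\cQ^{3/4}\cQ_0^{1/4}.
\]
Finally,
\[
\ep\Var S(\xi)\ge2\Cov(S(\xi),H)-\ep^{-1}\E H^2.
\]
Inserting \eqref{cov} and using $\cQ_0\le\cQ\le\|\nabla\xi\|_2^2$ proves \eqref{varlow}. This completes the proof of Theorem \ref{th2}.\qed

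\section{Limit theorems and the boundary layer}\label{sec6}

We return to the original units. Constants may now depend on $V$ and $\xi$.

\begin{lem}\label{gamma}
In the setting of Theorem \ref{th3}, let $\cQ$ and $\cQ_0$ be computed with densities $\mu_N$ in place of $\mu_\theta$, where $C^{-1}\mu_\theta\le\mu_N\le C\mu_\theta$. Then
\[
r_N^{2-d}\cQ(\xi_N)\to v_\Omega(\xi),\qquad r_N^{2-d}\cQ_0(\xi_N)\to0.
\]
\end{lem}

\begin{proof}
After a change of variables,
\[
r_N^{2-d}\cQ(\xi_N)=\min_{\phi\in\cD}\Big\{c_d\theta r_N^2\int\mu_N(z+r_Ny)(\xi-\phi)^2\,dy+\int|\nabla\phi|^2\Big\}.
\]
The minimum is at most $\int|\nabla\xi|^2$. By \eqref{AS}, the weight in the first term tends to infinity uniformly on compact subsets of the interior of $\Omega$. So the minimizers are bounded in $H^1_{\rm loc}$, and their weak limits agree with $\xi$ in $\Omega$. By lower semicontinuity,
\[
\liminf r_N^{2-d}\cQ_1(\xi_N)\ge v_\Omega(\xi).
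\]

Conversely, the minimizer defining $v_\Omega(\xi)$ can be approximated in energy by functions $\xi+u$, where $u$ is bounded and vanishes in a neighborhood of $\Omega$. In case (iii) we may take $u$ compactly supported, and in case (ii) we take $u=0$. Fix such a function $u$. By \eqref{B} and \eqref{AS}, the first term for $\phi=\xi+u$ is at most $C\theta r_N^2e^{-\theta r_N^2/C}$, which tends to zero. In case (i), this bound also uses that $\int e^{-\zeta}<\infty$. Hence
\[
\limsup r_N^{2-d}\cQ(\xi_N)\le v_\Omega(\xi).
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Choose $\beta_0$ so that Theorem \ref{th2} applies with $2\Lambda$ in place of $\Lambda$. The normalizing factor $\lambda_N$ in the statement satisfies
\[
\lambda_N^2=\frac{c_d\theta}{Nr_N^{d-2}}=c_d\beta^{d/2}(\theta r_N^2)^{1-d/2}\longrightarrow0.
\]
Let
\[
\Psi_N(t):=\log\E\exp\big(t\lambda_N(S(\xi_N)-\E S(\xi_N))\big).
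\]
Then $\Psi_N(0)=\Psi_N'(0)=0$. Moreover, $\Psi_N''(t)$ is $\lambda_N^2$ times the variance of $S(\xi_N)$ for the gas in the potential $V-t\lambda_N\xi_N/\theta$.

For bounded $t$ and large $N$, the Laplacian of this potential is at most $2\Lambda$. By Lemma \ref{comp}, its thermal equilibrium measure is comparable to $\mu_\theta$. Since $\int|\nabla\xi_N|^2=r_N^{d-2}\int|\nabla\xi|^2$, Theorem \ref{th2} and Lemma \ref{gamma} show that $\Psi_N''\to v_\Omega(\xi)$ locally uniformly. Hence $\Psi_N(t)\to\frac12v_\Omega(\xi)t^2$ for every real $t$, which implies the convergence in law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
{\it Step 1.} We prove (a). In Debye units, $-\log n$ is nonnegative and has bounded Laplacian on the unit ball around $Lz_N$. The length $N^{-1/d}$ becomes $\sqrt{\Lambda\beta}$, which tends to zero. The Harnack inequality and the gradient estimate thus give $\mu_\theta(z_N+N^{-1/d}y)\to\varrho$ locally uniformly in $y$.

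We also have $\frac\theta N\mathsf g(N^{-1/d}y)=\beta\mathsf g(y)\to0$ for $y\ne0$, and $\delta\to0$. By Theorem \ref{th1}, the $k$-point correlation function of the rescaled process is bounded and converges almost everywhere to $\varrho^k$. The factorial moments therefore converge to those of the Poisson process, and they determine it.

\smallskip
{\it Step 2.} We construct $w$. The positive solutions of $w'=\sqrt{2(w-1+e^{-w})}$ are translates of one another. They satisfy $w''=1-e^{-w}$ and $w(-\infty)=0$. As $t\to+\infty$, the difference $w'(t)-t$ converges faster than exponentially, and one translate makes the limit zero. For that translate, the identity $w=1+\frac12(w')^2-e^{-w}$ gives \eqref{profile}.

\smallskip
{\it Step 3.} We prove (b). By Theorem \ref{th1}, we may replace $\pi_1$ by $\mu_\theta$. With $x=z+y/\sqrt{\theta\Delta V(z)}$, we set
\[
\zeta_\theta(y):=\theta\zeta(x),\qquad W_\theta(y):=-\log\frac{c_d\mu_\theta(x)}{\Delta V(z)}.
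\]
We have $\zeta_\theta\ge0$ and $\zeta_\theta(0)=0$. Since $\Delta\zeta=\Delta V\one_{\Sigma^c}$, the functions $\Delta\zeta_\theta$ are locally bounded and converge almost everywhere to $\one_{\{y\cdot\nu>0\}}$. By the Harnack inequality, $\zeta_\theta$ is locally uniformly precompact. Any limit differs from $\frac12(y\cdot\nu)_+^2$ by a harmonic function which vanishes in a half-space. Hence $\zeta_\theta\to\frac12(y\cdot\nu)_+^2$.

By \eqref{AS}, $|W_\theta-\zeta_\theta|\le C$. By \eqref{thermal},
\[
\Delta W_\theta=\frac{\Delta V(x)}{\Delta V(z)}-e^{-W_\theta}.
\]
So subsequences of $W_\theta$ converge locally uniformly. Each limit $W$ solves $\Delta W=1-e^{-W}$, and $u:=|W-w(y\cdot\nu)|$ is bounded. Kato's inequality gives
\[
\Delta u\ge C^{-1}u\,\one_{\{y\cdot\nu<0\}}.
\]
Testing with a cutoff function, we find $\int_{B_R\cap\{y\cdot\nu<0\}}u\le CR^{d-2}$. On the other hand, $u$ is bounded and subharmonic, so $\fint_{B_R}(\sup u-u)\to0$. These two facts force $\sup u=0$. Thus $W=w(y\cdot\nu)$, which concludes the proof.
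\end{proof}

\end{document}
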